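\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Minimax Inference for High-Dimensional Cox Regression with Nonignorably Missing Covariates and No Complete Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survival studies with many baseline covariates often have few missing cells and yet few complete records. Multiple imputation handles such data by assuming missingness at random and a model for the covariates. Complete-case analysis needs neither, provided that missingness is independent of the failure time given the covariates, but in high dimensions it has no subjects left. We show that for a sparse Cox model this independence suffices for valid inference, and we determine its cost. Suppose that at most $s$ of $p$ coefficients are nonzero and that each covariate is missing at a small rate $\eps$, through an unknown mechanism that may depend on the missing values. Under moment and growth conditions that allow $p\gg n$, the minimax error for one coefficient and the minimax length of a confidence interval both have order
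\[
\frac{1+\min(\eps s,1)\sqrt{\log p}}{\sqrt{n(1-\eps)^s}} .
\]
A polynomial-time procedure attains this rate without modelling the covariates, the missingness or the censoring. The efficient limit distribution of the full data is uniformly attainable if and only if $\eps s\sqrt{\log p}\to0$. When only the marginal missing rates are restricted, we also find the sharp value of $\eps s$ at which identification fails.
\end{abstract}

\section{Introduction}

Our starting point is the analysis of the Boston Lung Cancer Survival Cohort by Zhang and Li (2026). Only 1.17\% of the covariate cells in that study are missing, but more than half of the patients have an incomplete record. Their tables contain a second fact. Seven covariates are significant at the 5\% level in their analysis, and the counts in their Table S.1 show that at most 18 of 977 patients lack any of these seven. Nearly all of the loss in a complete-case analysis is thus caused by covariates with no detectable effect. This suggests discarding a subject only when a relevant covariate is missing. The difficulty is that the relevant covariates must be found from the incomplete data, and some may be too weak to find.

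The established remedy is imputation. With fully observed covariates, debiasing gives confidence intervals for high-dimensional Cox models (Fang et al., 2017; Xia et al., 2023). Zhang and Li (2026) combine debiasing with substantive-model-compatible imputation (Bartlett et al., 2015) and the iteration of Liang et al.\ (2018). Their theory takes $p<n$. It assumes missingness at random (MAR), consistently estimated working models, a contracting iteration, and proper and congenial imputations. They name missingness not at random and $p\gg n$ as the two main open directions.

A second literature replaces MAR by independence of the missingness and the failure time given the covariates (Little, 1992; Rathouz, 2007). This is a natural assumption for measurements taken before follow-up begins. It allows a genotype call to fail because of the genotype, or an assay to fail because the value is out of range. Its standard use is to justify complete-case analysis. If cells are lost independently at rate $\eps$, however, the expected number of complete cases is $n(1-\eps)^p$.

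High-dimensional theory has concentrated on other mechanisms. Under missingness completely at random, there are rates and intervals for sparse linear models (Loh and Wainwright, 2012; Wang et al., 2019), and minimax rates for logistic regression with an unknown covariate law (Ray Choudhury et al., 2026). When masking may also depend arbitrarily on the response, the results are largely negative. Cellwise adversarial deletion leaves an error that does not vanish with $n$ (Diakonikolas et al., 2025). Under partial realizable contamination, accuracy well below the contamination level takes exponentially many observations (Caramanis et al., 2026). To our knowledge, no earlier method gives valid shrinking intervals under an unknown covariate-dependent mechanism with $p\gg n$ and no complete cases.

To fill this gap, we propose \emph{support-restricted deletion}. The procedure alternates between deleting the subjects who are incomplete on the currently selected covariates and solving a local convex problem on the rest. It then removes bias with bounded balancing weights.

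The analysis has three main conclusions. First, the procedure attains the rate in the abstract, and no procedure does better. The effective sample size is therefore $n(1-\eps)^s$, and undetectable effects cost a further factor $1+\min(\eps s,1)\sqrt{\log p}$. Second, a refinement has the efficient influence function of the full data when $\eps s\sqrt{\log p}\to0$, and this condition is necessary. Third, the rate holds for every covariate-dependent mechanism with marginal missing rates at most $\eps$, up to a sharp threshold in $\eps s$ beyond which the coefficients are not identified.

Several ingredients are borrowed. Deleting only on the variables in use is known in causal discovery as test-wise deletion (Strobl et al., 2018). We also use hard thresholding (Blumensath and Davies, 2009), shrinking search regions with fresh batches (Agarwal et al., 2012), and debiasing by approximate balance (Javanmard and Montanari, 2014; Athey et al., 2018). The lower bound uses a sparse mixture as in Cai and Guo (2017). Hiding a signal in an erased coordinate appears in Wang et al.\ (2019) and Diakonikolas et al.\ (2025).

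Section~\ref{sec:pre} gives the notation and background, Section~\ref{sec:method} the procedure, and Section~\ref{sec:theory} the theorems. Section~\ref{sec:disc} discusses limitations. The Appendix contains the proofs.

\section{Preamble}\label{sec:pre}

\subsection{Setup and Notation}

Let $(T_i,C_i,X_i,R_i)$, $i=1,\ldots,n$, be independent draws from a law $P$. Here $T$ is the failure time, $C$ the censoring time, $X\in\mathbb R^p$ the covariate vector, and $R_j=1$ if $X_j$ is recorded and $0$ otherwise. We observe $Y=\min(T,C)$, $\Delta=\one\{T\le C\}$, $R$, and the zero-filled vector $\widetilde X=(R_jX_j)_{j\le p}$. The model is
\begin{equation}\label{eq:model}
P(T>t\mid X,R,C)=\exp\{-\Lambda_0(t)\exp(X\T\beta^0)\}.
\end{equation}
It leaves the dependence of $R$ and $C$ on $X$ unspecified.

A subject is \emph{complete on} $D\subset\{1,\ldots,p\}$ if $R_j=1$ for all $j\in D$. We write $P_D$, $\E_D$ and $\Var_D$ for the law and moments given this event. The vector $v_D$ equals $v$ on $D$ and zero elsewhere, $e_j$ is the $j$th basis vector, and $[z]_a$ is $z$ clipped to $[-a,a]$. Given a sparsity bound $s$ and a missing-rate bound $\eps>0$, put
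\[
N=n(1-\eps)^s,\qquad s_*=\min(s,1/\eps),\qquad \lambda=\sqrt{\frac{\log p}{N}},\qquad \Psi_n=N^{-1/2}+\eps s_*\lambda .
\]
Thus $\Psi_n$ is the rate in the abstract. The targets are contrasts $c\T\beta^0$ with $\|c\|_2=1$.

\subsection{Review of full-data efficiency and the matched-pair likelihood}

Define
\[
\eta_0(t)=\frac{\E[X\one\{Y\ge t\}e^{X\T\beta^0}]}{\E[\one\{Y\ge t\}e^{X\T\beta^0}]},\qquad
\Sigma=\E[\Delta\{X-\eta_0(Y)\}^{\otimes2}],\qquad \Theta=\Sigma^{-1},
\]
and let $M_i(t)=\Delta_i\one\{Y_i\le t\}-e^{X_i\T\beta^0}\Lambda_0(t\wedge Y_i)$. With no missing values and follow-up to time $\tau$, the efficient influence function for $c\T\beta^0$ is
\begin{equation}\label{eq:eif}
\phi_i=c\T\Theta\int_0^\tau\{X_i-\eta_0(t)\}\,dM_i(t),\qquad \Var(\phi_i)=c\T\Theta c .
\end{equation}
This is the variance targeted by the debiased lasso of Xia et al.\ (2023).

For two subjects, set $Z=X_1-X_2$, $\widetilde Z=\widetilde X_1-\widetilde X_2$, and
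\[
I=\one\{T_1\wedge T_2\le C_1\wedge C_2\},\qquad B=\one\{T_1<T_2\}.
\]
Both $I$ and $IB$ are observed. Given $I=1$, the label $B$ follows a logistic model with success probability $\sigma(Z\T\beta^0)$, where $\sigma(z)=1/(1+e^{-z})$ (Holt and Prentice, 1974).

The \emph{$D$-pairs} of a group of subjects are formed by keeping those who are complete on $D$ and pairing them in the order of their indices, dropping the last if needed. Given which subjects are kept, these pairs are independent draws from $P_D\otimes P_D$.

\section{Proposed Support-Restricted Deletion}\label{sec:method}

\subsection{Deletion sweeps}\label{sec:sweep}

Let $K$ be the constant in the assumptions of Section~\ref{sec:theory}, and let $A$ be a tuning constant. Put $r_\ell=K^22^{-\ell}$, and let $L$ be the least integer with $r_L\le A\sqrt{s_*}\lambda$. From the first half of the sample take disjoint batches of sizes $\lfloor n2^{\ell-L-1}\rfloor$, $\ell=0,\ldots,L-1$. Start at $\beta^{(0)}=0$.

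Sweep $\ell$ first prunes the current estimate:
\begin{equation}\label{eq:prune}
\begin{gathered}
D=\{j:|\beta^{(\ell)}_j|>\sqrt\eps\,r_\ell\},\qquad b=\beta^{(\ell)}_D,\qquad x=1+\eps(s-|D|),\\
k=\min\{s,\ s-|D|+\lfloor1/\eps\rfloor\},\qquad \rho=2\min(\sqrt x\,r_\ell,\ K^2).
\end{gathered}
\end{equation}
It then forms the $D$-pairs of batch $\ell$, say $m$ of them, and finds a minimizer $\widehat v$ of
\begin{equation}\label{eq:loss}
\widehat F(v)=\frac1m\sum_{i=1}^m I_i\int_0^{\widetilde Z_i\T v}\Big\{\sigma\big(\widetilde Z_i\T b+[z]_{\eps^{-1/4}\rho}\big)-B_i\Big\}\,dz
\end{equation}
over $\mathcal V=\{v:\|v\|_2\le\rho,\ \|v_{D^c}\|_1\le\sqrt k\rho\}$. The integrand is nondecreasing in $z$, so the problem is convex.

Finally, rank the coordinates by $|b_j+\widehat v_j|$. Take $D$ together with the top $k$ indices outside $D$, and let $D^+$ be the top $s$ of these. Set $\beta^{(\ell+1)}=(b+\widehat v)_{D^+}$. The output is $\widehat\beta=\beta^{(L)}$, and $\widehat D$ is the last $D^+$.

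Deletion makes the offset $\widetilde Z\T b=Z\T b$ exact. Zero-filling therefore affects only the increment $v$, and the error it causes shrinks with the current estimation error.

\subsection{Debiasing by bounded weights}\label{sec:weights}

Form the $\widehat D$-pairs of the second half of the sample, again $m$ in number, and let $a_i=I_i\sigma'(\widetilde Z_i\T\widehat\beta)$. Choose $w$ to minimize $\widehat V=m^{-1}\sum_ia_iw_i^2$ subject to
\begin{equation}\label{eq:balance}
\|w\|_\infty\le A,\qquad
\Big|\frac1m\sum_{i=1}^ma_iw_i\widetilde Z_{ij}-c_j\Big|\le A\big(\lambda+\eps\one\{j\notin\widehat D\}\big),\quad j=1,\ldots,p .
\end{equation}
The estimator and confidence interval are
\begin{gather}
\widehat\theta(c)=c\T\widehat\beta+\frac1m\sum_{i=1}^mI_iw_i\{B_i-\sigma(\widetilde Z_i\T\widehat\beta)\},\label{eq:est}\\
\widehat\theta(c)\pm\Big\{z_{\alpha/2}(\widehat V/m)^{1/2}+A'(\eps s_*\lambda+s\lambda^2)\Big\},\label{eq:ci}
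\end{gather}
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. For a general vector $d$, put $\widehat\theta(d)=\|d\|_2\,\widehat\theta(d/\|d\|_2)$ and $\widehat\theta(0)=0$.

\subsection{Efficient refinement}\label{sec:eff}

Pairing loses a constant factor in variance, which can be recovered when
\[
q=\eps s\sqrt{\log p}+s\log p/\sqrt n
\]
is small. Split the sample into groups $\mathcal I_1$ and $\mathcal I_2$ of size $\lceil q^{1/4}n\rceil$ and the remainder $\mathcal I_3$. Apply Sections~\ref{sec:sweep} and~\ref{sec:weights} to $\mathcal I_1$ alone, obtaining $\widehat\beta$, $\widehat D$ and the map $\widehat\theta(\cdot)$.

For $g=2,3$, let $\mathcal L_g$ be the negative log partial likelihood of the subjects in $\mathcal I_g$ who are complete on $\widehat D$, computed with $\widetilde X$ and divided by $|\mathcal I_g|$. Given a bound $a_*$ on $\|\Theta c\|_1$, let
\[
\widehat u\in\argmin_{\|v\|_1\le a_*}\Big\{\tfrac12v\T\ddot{\mathcal L}_2(\widehat\beta)v-c\T v\Big\}.
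\]
Obtain $d$ by soft-thresholding each entry of $c-\ddot{\mathcal L}_3(\widehat\beta)\widehat u$ at level $A''(\eps+\lambda)$. The refined estimator is
\begin{equation}\label{eq:eff}
\widetilde\theta=c\T\widehat\beta-\widehat u\T\dot{\mathcal L}_3(\widehat\beta)+\{\widehat\theta(d)-d\T\widehat\beta\}.
\end{equation}
The first two terms are a usual debiased estimator. The last corrects for the change in the information matrix caused by nonignorable deletion.

\subsection{Tuning and computation}

The constants $A$ and $A'$ are sufficiently large functions of $K$, and $A''$ is a sufficiently large function of $(K,a_*)$. If a step has no pairs or is infeasible, its output is set to zero. There are $O(\log n)$ sweeps. The proof of Theorem~\ref{thm:sweep} is unchanged if \eqref{eq:loss} is minimized to within a small constant times $r_\ell^2/x$, so the procedure runs in polynomial time.

\begin{algorithm}[ht]
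\caption{Support-restricted deletion for Cox regression}
\begin{algorithmic}[1]
\Require Data $(Y_i,\Delta_i,R_i,\widetilde X_i)_{i\le n}$; contrast $c$; bounds $s,\eps,K$.
\State Set $\beta^{(0)}=0$.
\For{$\ell=0,\ldots,L-1$}
\State Prune by \eqref{eq:prune} and form the $D$-pairs of batch $\ell$.
\State Minimize \eqref{eq:loss} and threshold to obtain $\beta^{(\ell+1)}$.
\EndFor
\State Compute the weights under \eqref{eq:balance} on the second half of the sample.
\State Return \eqref{eq:est} and \eqref{eq:ci}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

Fix $K\ge10$. The quantities $p$, $s$ and $\eps$ may depend on $n$.

\begin{assumption}\label{as:model}
Model \eqref{eq:model} holds with $\Lambda_0$ continuous and $K^{-1}\le\Lambda_0(\tau)\le K$. Also $C\le\tau$ and $P(C=\tau\mid X,R)\ge K^{-1}$.
\end{assumption}

\begin{assumption}\label{as:sparse}
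$\|X\|_\infty\le1$ and $\|\beta^0\|_0\le s$.
\end{assumption}

\begin{assumption}\label{as:design}
For every $D$ with $|D|\le s$, every $j$ and every unit vector $v$,
\begin{gather*}
P_D(R_j=0)\le\eps,\qquad \E_D(X\T\beta^0)^2\le K^2,\\
\Var_D(v\T X)\ge K^{-2},\qquad \E_D\{v\T(X-\E_DX)\}^4\le K^4 .
\end{gather*}
\end{assumption}

\begin{assumption}\label{as:growth}
As $n\to\infty$, we have $p\to\infty$, $2\le s\le p^{1/3}$ and $s\log p=o(\sqrt N)$. Moreover $\eps s\le K\log p$ and $\eps(1+\eps s)^{10}\le c_0$, where $c_0\le1/100$ is a sufficiently small constant depending on $K$.
\end{assumption}

Let $\mathcal P$ be the class of laws satisfying Assumptions~\ref{as:model}--\ref{as:design}. Assumption~\ref{as:design} imposes ordinary moment conditions on the subjects who are complete on a few covariates. By the chain rule, a subject is complete on $D$ with probability at least $(1-\eps)^{|D|}$. Theorem~\ref{thm:threshold} derives the assumption from unconditional conditions when $\eps s$ is below a threshold.

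In Assumption~\ref{as:growth}, $s\log p=o(\sqrt N)$ is the usual sparsity condition for debiasing, stated for the effective sample size. The bound $\eps s\le K\log p$ is automatic when $p\ge n$. The last condition permits both a small fixed $\eps$ and sequences with $\eps s\to\infty$.

\begin{theorem}[Convergence of the deletion sweeps]\label{thm:sweep}
Under Assumption~\ref{as:growth}, for all large $n$ and all $P\in\mathcal P$, with probability at least $1-2/p$,
\[
\|\widehat\beta-\beta^0\|_2\le A\sqrt{s_*}\,\lambda,\qquad \|\beta^0_{\widehat D^c}\|_1\le2As_*\lambda .
\]
\end{theorem}

The iteration converges from zero to the true coefficient, and its contraction is part of the conclusion. For bounded $\eps s$, the first bound is the full-data lasso rate $\sqrt{s\log p/n}$. The second bounds the total effect of the covariates on which no deletion is made.

\begin{theorem}[Inference for linear contrasts]\label{thm:ci}
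Under Assumption~\ref{as:growth}, the following hold uniformly over $P\in\mathcal P$ and unit vectors $c$.
\begin{enumerate}
\item[(a)] There are $\zeta=O_p(N^{-1/2})$ and a constant $A_0$ depending on $K$ such that, with probability tending to one,
\[
|\widehat\theta(c)-c\T\beta^0-\zeta|\le A_0\big(\eps\|\beta^0_{\widehat D^c}\|_1+s\lambda^2\big).
\]
In particular, $\widehat\theta(c)-c\T\beta^0=O_p(\Psi_n)$.
\item[(b)] If $\|c\|_1\le K$, then $\zeta/(\widehat V/m)^{1/2}\to\mathcal N(0,1)$ in distribution. The interval \eqref{eq:ci} has asymptotic coverage at least $1-\alpha$ and length $O_p(\Psi_n)$.
\end{enumerate}
\end{theorem}

The theorem needs no sparsity of the inverse information matrix and no minimum signal strength. If every nonzero coefficient does exceed $A\sqrt{s_*}\lambda$ in size, then $\beta^0_{\widehat D^c}=0$ with probability tending to one, and the plain Wald interval is valid. In general the allowance for bias cannot be removed.

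\begin{theorem}[Minimax lower bound]\label{thm:lower}
Under Assumption~\ref{as:growth}, there are an absolute constant $c_*>0$ and laws $P_0\in\mathcal P$ such that, for all large $n$,
\[
\inf_{\check\theta}\ \sup_{P\in\mathcal P}P\big(|\check\theta-\beta^0_1|\ge c_*\Psi_n\big)\ge\tfrac14 .
\]
Every interval for $\beta_1^0$ with uniform asymptotic coverage $1-\alpha>3/4$ over $\mathcal P$ has, for all large $n$, length at least $c_*\Psi_n$ with $P_0$-probability at least $1/4$.
\end{theorem}

Hence $\Psi_n$ is the minimax rate, and root-$n$ inference is possible exactly when $\eps s\sqrt{\log p}=O(1)$. For $\eps s\le1$, all laws in the proof share one known mechanism, a pair of detection limits, and $P_0$ has $\beta^0=0$. Knowing that mechanism therefore does not help, and an honest interval must pay for $s$ even when there is no signal.

For the next result, let $\mathcal P^*(c)$ consist of the laws in $\mathcal P$ with $|X\T\beta^0|\le K$ and $\|\Theta c\|_1\le a_*$, where $a_*$ is fixed.

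\begin{theorem}[Threshold for full-data efficiency]\label{thm:eff}
Suppose that Assumption~\ref{as:growth} holds.
\begin{enumerate}
\item[(a)] If $\eps s\sqrt{\log p}\to0$, then uniformly over $\mathcal P^*(c)$,
\[
\sqrt n(\widetilde\theta-c\T\beta^0)=\frac1{\sqrt n}\sum_{i=1}^n\phi_i+o_p(1),\qquad
\frac{\sqrt n(\widetilde\theta-c\T\beta^0)}{(c\T\widehat u)^{1/2}}\overset{d}{\longrightarrow}\mathcal N(0,1).
\]
\item[(b)] If $\eps s\sqrt{\log p}\not\to0$ and $a_*$ exceeds an absolute constant, then no estimator $\check\theta$ satisfies $\sqrt n(\check\theta-\beta_1^0)/\Theta_{11}^{1/2}\to\mathcal N(0,1)$ uniformly over $\mathcal P^*(e_1)$.
\end{enumerate}
\end{theorem}

Below this threshold, nonignorable missingness has no first-order cost, even if every record is incomplete.

Finally, we drop all conditional assumptions. Fix $\omega\in(0,1)$, $0<\delta<\min(\omega,1-\omega)$ and $0<\kappa\le\delta/8$. Let $\mathcal Q$ consist of the laws satisfying Assumptions~\ref{as:model} and~\ref{as:sparse} and, for all $j$, all unit $v$ and all real $a$,
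\begin{gather*}
P(R_j=0)\le\eps,\qquad \E(X\T\beta^0)^2\le K^2,\\
\E\{v\T(X-\E X)\}^4\le K^4,\qquad P(|v\T X-a|\le\kappa)\le\omega .
\end{gather*}
The last condition says that no thin slab holds more than a fraction $\omega$ of the population. The only restriction on the law of $R$ given $X$ is the marginal rate $\eps$.

\begin{theorem}[Threshold for identification]\label{thm:threshold}
There is $\eps_0>0$, depending on $(K,\kappa,\delta)$, such that the following hold for $\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] Suppose that $\eps s\le1-\omega-\delta$, $p\to\infty$, $2\le s\le p^{1/3}$ and $s\log p=o(\sqrt n)$. Then Theorems~\ref{thm:sweep} and~\ref{thm:ci} hold over $\mathcal Q$ for the procedure run with $\eps/\delta$ and a larger $K$, and Theorem~\ref{thm:lower} holds over $\mathcal Q$. The minimax rate is $n^{-1/2}(1+\eps s\sqrt{\log p})$.
\item[(b)] If $\eps(s-1)\ge1-\omega+\delta$ and $p\ge s$, then $\mathcal Q$ contains two laws with the same observed-data distribution whose values of $\beta_1^0$ differ by at least $\kappa\sqrt{\eps/2}$.
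\end{enumerate}
\end{theorem}

The procedure thus works, in polynomial time, up to the boundary $\eps s=1-\omega$ at which identification is lost.

\section{Discussion}\label{sec:disc}

Under model \eqref{eq:model}, the cost of missing covariates is governed by $\eps s$, which bounds the expected number of relevant covariates that a subject lacks. The cost is negligible when $\eps s\ll(\log p)^{-1/2}$. Between that level and a constant, it is a bias from effects too weak to detect. For larger $\eps s$ the effective sample size decays exponentially, and a restriction such as Assumption~\ref{as:design} is needed for identification.

The results have limitations. First, \eqref{eq:model} and MAR are not nested. Our model covers the mechanism simulated by Zhang and Li (2026), but it excludes missingness caused by the outcome, for which their approach remains relevant. Second, the procedure takes $s$, $\eps$ and $K$ as inputs. Theorem~\ref{thm:lower} shows that intervals cannot adapt to $s$ in general, although point estimators might. Third, we do not claim that the condition $\eps(1+\eps s)^{10}\le c_0$ is sharp. The constants are conservative, and we report no numerical study. Data-driven tuning, a version without sample splitting, and time-dependent covariates are natural next steps.

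\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{NeurIPS} 25.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing. \emph{J. R. Stat. Soc. B} 80, 597--623.

Ball, K. (1986). Cube slicing in $\mathbb R^n$. \emph{Proc. Amer. Math. Soc.} 97, 465--473.

Bartlett, J. W., Seaman, S. R., White, I. R. and Carpenter, J. R. (2015). Multiple imputation of covariates by fully conditional specification. \emph{Stat. Methods Med. Res.} 24, 462--487.

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27, 265--274.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.

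Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.

Caramanis, C., Kalavasis, A. and Kouridakis, A. (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Lee, J. C. H. and Pittas, T. (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. \emph{J. R. Stat. Soc. B} 79, 1415--1437.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. \emph{Biometrika} 61, 17--30.

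Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Liang, F., Jia, B., Xue, J., Li, Q. and Luo, Y. (2018). An imputation-regularized optimization algorithm for high dimensional missing data problems and beyond. \emph{J. R. Stat. Soc. B} 80, 899--926.

Little, R. J. A. (1992). Regression with missing $X$'s: a review. \emph{J. Amer. Statist. Assoc.} 87, 1227--1237.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data. \emph{Ann. Statist.} 40, 1637--1664.

Rathouz, P. J. (2007). Identifiability assumptions for missing covariate data in failure time regression models. \emph{Biostatistics} 8, 345--356.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

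Strobl, E. V., Visweswaran, S. and Spirtes, P. L. (2018). Fast causal inference with non-random missingness by test-wise deletion. \emph{Int. J. Data Sci. Anal.} 6, 47--62.

Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. \emph{J. Multivariate Anal.} 174, 104526.

Xia, L., Nan, B. and Li, Y. (2023). Statistical inference for Cox proportional hazards models with a diverging number of covariates. \emph{Scand. J. Stat.} 50, 550--571.

Zhang, Z. and Li, Y. (2026). Substantive-model-compatible multiple imputation for Cox regression with a diverging number of covariates. arXiv:2605.21757.

\endgroup

\section{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

The symbol $\lesssim$ hides constants that depend only on $K$, and also on $a_*$ in the proof of Theorem~\ref{thm:eff}. In the proof of Theorem~\ref{thm:sweep} and in Step 1 of the proof of Theorem~\ref{thm:ci}, these constants do not depend on $A$. We choose $A$ first and $c_0$ afterwards.

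\subsection{Preliminaries}

We use the following standard bound. Let $(z_i,\varphi_i)$, $i\le m$, be independent copies of $(z,\varphi)$, where $z\in\mathbb R^p$ and $\varphi$ is a 1-Lipschitz function with $\varphi(0)=0$. Let $\xi_i$ be independent random signs and let $\mathcal V$ be compact. With probability at least $1-e^{-y}$,
\begin{multline}\label{eq:ep}
\sup_{v\in\mathcal V}\Big|\frac1m\sum_i\varphi_i(z_i\T v)-\E\varphi(z\T v)\Big|\\
\lesssim\E\sup_{v\in\mathcal V}\Big|\frac1m\sum_i\xi_iz_i\T v\Big|
+\sup_{v\in\mathcal V}\|z\T v\|_{L^2}\sqrt{\frac ym}+\sup_{v\in\mathcal V}\|z\T v\|_{L^\infty}\frac ym .
\end{multline}
It combines symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and the inequality of Bousquet (2002). We also use Ball's (1986) theorem: if $V$ is uniform on a unit cube and $\|v\|_2=1$, then $v\T V$ has density at most $\sqrt2$.

\begin{lemma}\label{lem:pair}
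There are $K_1,c_1>0$, depending on $K$, such that for $P\in\mathcal P$ and $|D|\le s$, a pair drawn from $P_D\otimes P_D$ has the following properties.
\begin{enumerate}
\item[(i)] Given both covariate vectors, both patterns and $I=1$, the label $B$ is Bernoulli with mean $\sigma(Z\T\beta^0)$.
\item[(ii)] For every $v$, $\|Z\T v\|_{L^4}\le2K\|v\|_2$ and
\[
\Pr\big(I=1,\ |Z\T\beta^0|\le K_1,\ |Z\T v|\ge\|v\|_2/K\big)\ge c_1 .
\]
\item[(iii)] The count $Q_j=2-R_{1j}-R_{2j}$ bounds $|\widetilde Z_j-Z_j|$, vanishes for $j\in D$, and satisfies $\|Q_j\|_{L^r}\le2\eps^{1/r}$ for $r\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Model \eqref{eq:model} holds under $P_D$, because $P_D$ conditions only on $R$. Put $H=(e^{X_1\T\beta^0}+e^{X_2\T\beta^0})\Lambda_0(C_1\wedge C_2)$. Given $(X,R,C)$ for both subjects, integration against the continuous $\Lambda_0$ gives
\[
\Pr(I=1)=1-e^{-H},\qquad \Pr(I=B=1)=\sigma(Z\T\beta^0)(1-e^{-H}).
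\]
This proves (i). The moment bounds in (ii) and (iii) follow from Minkowski's inequality.

For unit $v$ we have $\E(Z\T v)^2\ge2/K^2$. The Paley--Zygmund inequality then gives $\Pr(|Z\T v|\ge1/K)\ge1/(16K^8)$. With $K_1=16K^5$, the probability that either $|X_i\T\beta^0|$ exceeds $K_1/2$ is at most $1/(32K^8)$. If neither does, then given the covariates and patterns, $I=1$ has probability at least $K^{-2}\{1-\exp(-e^{-K_1}/K)\}$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Let $S$ be the support of $\beta^0$. Assumption~\ref{as:design} with $D=\emptyset$ gives $\|\beta^0\|_2\le K^2=r_0$. We argue by induction. Condition on the earlier batches, and suppose that $\beta^{(\ell)}$ is $s$-sparse with $\|\beta^{(\ell)}-\beta^0\|_2\le r_\ell$. Put $h=\beta^0-b$. Note that $\eps k\le x$, $k\le s_*x$ and $1\le x\le1+\eps s$.

\emph{Step 1: $h$ is feasible.}
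Each $j\in D\setminus S$ contributes more than $\eps r_\ell^2$ to the squared error. Thus $|D\setminus S|\le\lfloor1/\eps\rfloor$ and $|S\setminus D|\le k$. The entries of $\beta^{(\ell)}$ on $S\setminus D$ are at most $\sqrt\eps r_\ell$ in size, so
\[
\|h\|_2\le r_\ell+\sqrt{k\eps}\,r_\ell\le2\sqrt x\,r_\ell .
\]
Also $\|h\|_2\le r_\ell+\|\beta^0\|_2\le2K^2$. Since $h_{D^c}$ is $k$-sparse, $h\in\mathcal V$.

\emph{Step 2: the population loss.}
By Lemma~\ref{lem:pair}(i) and $\widetilde Z\T b=Z\T b$, the mean of $\widehat F(v)$ is $\widetilde F(v)=\E[I\psi(\widetilde Z\T v)]$, where
\[
\psi(t)=\int_0^t\big\{\sigma(Z\T b+[z]_{\eps^{-1/4}\rho})-\sigma(Z\T b+Z\T h)\big\}\,dz .
\]
Let $\psi_0$ be the same integral without clipping, and let $F(v)=\E[I\psi_0(Z\T v)]$. We have $|\psi'|\le\eps^{-1/4}\rho+|Z\T h|$. For $v\in\mathcal V$, H\"older's inequality and Lemma~\ref{lem:pair} give
\[
\E|\psi(\widetilde Z\T v)-\psi(Z\T v)|
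\le\sum_{j\notin D}|v_j|\,\E\big[(\eps^{-1/4}\rho+|Z\T h|)Q_j\big]
\lesssim\eps^{3/4}\sqrt k\,\rho^2 .
\]
Further, $|\psi(t)-\psi_0(t)|\le t^2\one\{|t|>\eps^{-1/4}\rho\}\le\eps^{1/2}t^4/\rho^2$. Therefore
\begin{equation}\label{eq:approx}
\sup_{\mathcal V}|\widetilde F-F|\lesssim\eps^{1/4}\sqrt x\,\rho^2 .
\end{equation}
Next,
\[
F(v)-F(h)=\E\Big[I\int_0^{Z\T(v-h)}\{\sigma(Z\T\beta^0+z)-\sigma(Z\T\beta^0)\}\,dz\Big].
\]
The integral is nonnegative and grows as its upper limit moves away from zero. Restrict to the event in Lemma~\ref{lem:pair}(ii) for $v-h$, and use $\|v-h\|_2/K\le4K$. This gives
\begin{equation}\label{eq:curv}
F(v)-F(h)\ge\frac{c_1\sigma'(K_1+4K)}{2K^2}\|v-h\|_2^2,\qquad v\in\mathcal V .
\end{equation}

\emph{Step 3: sampling error.}
Put $g=L-\ell\ge1$ and $y=2^g\log p$. Minimality of $L$ gives $2^g\sqrt{s_*}\lambda\le2r_\ell/A$. In particular $y\le4K^4A^{-2}N2^{-g}$. A subject is complete on $D$ with probability at least $(1-\eps)^{|D|}\ge(1-\eps)^se^{x-1}$. For large $A$, Chernoff's bound therefore gives $m\gtrsim Ne^x2^{-g}$ with probability at least $1-e^{-y}$. On this event,
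\begin{equation}\label{eq:size}
\sqrt{s_*y/m}\lesssim e^{-x/2}r_\ell/A .
\end{equation}

Condition on which subjects are kept, and apply \eqref{eq:ep} with $z=\widetilde Z$. This is allowed because the integrand in \eqref{eq:loss} lies in $[-1,1]$. Splitting $v$ over $D$ and $D^c$ bounds the Rademacher term by a constant times $\rho\sqrt{(s+k\log p)/m}$. Here $s+k\log p\lesssim s_*xy$, since $s\le Ks_*\log p$. For the other two terms,
\[
\|\widetilde Z\T v\|_{L^2}\le2K\rho+2\sqrt{\eps k}\,\rho\lesssim\sqrt x\rho,\qquad |\widetilde Z\T v|\le4\sqrt s\rho .
\]
Assumption~\ref{as:growth} gives $s\le s_*^2$, so $sy/m\lesssim s_*$ by \eqref{eq:size}. All three terms are thus $\lesssim\rho\sqrt{xs_*y/m}$. Outside a further event of probability $e^{-y}$,
\begin{equation}\label{eq:noise}
\sup_{\mathcal V}|\widehat F-\widetilde F|\lesssim xe^{-x/2}r_\ell^2/A .
\end{equation}

\emph{Step 4: contraction.}
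Since $\widehat F(\widehat v)\le\widehat F(h)$, the bounds \eqref{eq:approx}, \eqref{eq:curv} and \eqref{eq:noise} give
\[
\|\widehat v-h\|_2^2\lesssim\big(\eps^{1/4}x^{5/2}+x^2e^{-x/2}/A\big)\,r_\ell^2/x .
\]
Now $\eps^{1/4}x^{5/2}\le c_0^{1/4}$ and $x^2e^{-x/2}$ is bounded. For large $A$ and small $c_0$ we obtain $\|\widehat v-h\|_2\le r_\ell/(8\sqrt x)$.

Each of the two thresholding operations is a nearest-point projection onto a set containing $\beta^0$, so each at most doubles the error. Hence $\|\beta^{(\ell+1)}-\beta^0\|_2\le r_{\ell+1}/\sqrt x$, which continues the induction.

The second operation removes $|D|+k-s\le1/\eps$ indices. So $|S\setminus D^+|\le\min(s,k+1/\eps)\le2s_*x$. By the Cauchy--Schwarz inequality, $\|\beta^0_{(D^+)^c}\|_1\le\sqrt{2s_*}\,r_{\ell+1}$. Taking $\ell=L-1$ proves both bounds. The total failure probability is at most $2\sum_{g\ge1}p^{-2^g}\le2/p$.
\end{proof}

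\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Condition on the first half of the sample, on the event of Theorem~\ref{thm:sweep}. Put $h=\beta^0-\widehat\beta$. Then $\|h\|_2\le A\sqrt s\lambda\to0$ and $\|h\|_1\le\sqrt2As\lambda$. Condition also on which subjects of the second half are kept. With probability tending to one, $m\gtrsim N$. By Hoeffding's inequality, also with probability tending to one,
\begin{equation}\label{eq:Q}
\frac1m\sum_i|\widetilde Z_{ij}-Z_{ij}|\lesssim(\eps+\lambda)\one\{j\notin\widehat D\}\quad\text{for all }j .
\end{equation}

\emph{Step 1: feasibility.}
For large $n$, $\Pr(|Z\T h|>1)\le c_1/2$. Lemma~\ref{lem:pair}(ii) then gives $W\E[a_i|Z_i\T v|]\ge\|v\|_2$ for all $v$, with $W=2K/\{c_1\sigma'(K_1+1)\}$. By the minimax theorem and $c\T v\le\|v\|_2$,
\begin{align*}
\min_{\|w\|_\infty\le W}\Big\|c-\frac1m\sum_ia_iw_iZ_i\Big\|_\infty
&=\max_{\|v\|_1\le1}\Big\{c\T v-\frac Wm\sum_ia_i|Z_i\T v|\Big\}\\
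&\le W\sup_{\|v\|_1\le1}\Big|\frac1m\sum_ia_i|Z_i\T v|-\E[a_1|Z_1\T v|]\Big| .
\end{align*}
By \eqref{eq:ep} with $y=\log p$, this is $\lesssim\lambda$ with probability tending to one. Together with \eqref{eq:Q}, it shows that \eqref{eq:balance} is feasible for large $A$. Fix such an $A$. By \eqref{eq:Q} again, the chosen weights satisfy
\begin{equation}\label{eq:truebal}
\Big|\frac1m\sum_ia_iw_iZ_{ij}-c_j\Big|\lesssim\lambda+\eps\one\{j\notin\widehat D\}.
\end{equation}

\emph{Step 2: bias.}
Let $\zeta=m^{-1}\sum_iI_iw_i\{B_i-\sigma(Z_i\T\beta^0)\}$. Since $\widetilde Z_i\T\widehat\beta=Z_i\T\widehat\beta$ and $|\sigma''|\le1$,
\[
|\widehat\theta(c)-c\T\beta^0-\zeta|\le\Big|\Big(\frac1m\sum_ia_iw_iZ_i-c\Big)\T h\Big|+\frac Am\sum_i(Z_i\T h)^2 .
\]
By \eqref{eq:truebal}, the first term is $\lesssim\lambda\|h\|_1+\eps\|\beta^0_{\widehat D^c}\|_1$. By Chebyshev's inequality and Lemma~\ref{lem:pair}(ii), the second is at most $8AK^2\|h\|_2^2$ with probability at least $1-1/m$. This proves the displayed bound in (a).

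\emph{Step 3: the stochastic term.}
The weights do not use the labels $B_i$. Given all covariates, patterns and indicators $I_i$, Lemma~\ref{lem:pair}(i) shows that $\zeta$ is an average of independent centred terms bounded by $A$. Its variance is $V/m$, where $V=m^{-1}\sum_iI_iw_i^2\sigma'(Z_i\T\beta^0)\le A^2$. Since $s\lambda^2=o(N^{-1/2})$, part (a) follows.

If $\|c\|_1\le K$, then \eqref{eq:truebal} gives $m^{-1}\sum_ia_iw_iZ_i\T c\ge1/2$ for small $c_0$ and large $n$. Also $m^{-1}\sum_i(Z_i\T c)^2\le8K^2$ with probability tending to one. The Cauchy--Schwarz inequality then gives $\widehat V\gtrsim1$. Moreover $|\widehat V-V|\le A^2m^{-1}\sum_i|Z_i\T h|=o_p(1)$. The conditional Berry--Esseen theorem yields the normal limit. Coverage follows from (a) and Theorem~\ref{thm:sweep} with $A'=2AA_0$.
\end{proof}

This proof conditions on the first half and is uniform in $c$. Part (a) therefore also holds for a random direction that depends on the first half and on independent data.

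\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: construction.}
Take $C=\tau$ and $\Lambda_0(t)=t/\tau$, and rescale time so that $\tau=1$. Let
\[
k=\min(s-1,\lfloor1/\eps\rfloor)\ge s_*/2,\qquad \mathcal A=\{2,\ldots,s-k\},\qquad \mathcal B=\{s-k+1,\ldots,p\}.
\]
The block $\mathcal A$ may be empty. In this proof, subscripts on $X$ denote coordinates. Let $X_1,V_2,\ldots,V_p$ be independent and uniform on $[-1/2,1/2]$.

Under every law below, $X_1$ is always observed. The coordinates in $\mathcal A$ have coefficient $s^{-1/2}$, and each is erased by an independent coin with probability $\eps$. A coordinate $j\in\mathcal B$ is observed exactly when $|X_j|\le(1-\eps)/2$.

Let $a\in(0,1)$ be a small absolute constant and put $b=a\lambda$. Unless stated otherwise, $X_j=V_j$ and the remaining coefficients are zero. We define three kinds of law, each with a variable $\eta$.
\begin{itemize}
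\item Under $P_0$, put $\eta=0$.
\item Under $P_1$, put $\beta_1^0=aN^{-1/2}$ and $\eta=\beta_1^0X_1$.
\item Under $P_S$, for $S\subset\mathcal B$ with $|S|=k$, put $X_j=V_j+\eps X_1$ and $\beta_j^0=b$ for $j\in S$. Put $\beta^0_1=-\eps kb$ and $\eta=b\sum_{j\in S}V_j$.
\end{itemize}
In each case $\eta$ is the contribution to $X\T\beta^0$ from outside $\mathcal A$, and $\sup|\eta|\to0$.

Fix $a_0\in(0,1/20]$. If some coordinate in $\mathcal A$ is erased, set the first erased one to $X_j=V_j-[\sqrt s\,\eta]_{a_0}$. With $\eta_{\mathcal A}=s^{-1/2}\sum_{j\in\mathcal A}V_j$, we get
\begin{equation}\label{eq:pred}
X\T\beta^0=\eta_{\mathcal A}+
\begin{cases}\eta,&\text{if the subject is complete on }\mathcal A,\\
\eta-[\eta]_{a_0/\sqrt s},&\text{otherwise.}\end{cases}
\end{equation}

The observation window lies inside the support of $V_j+\eps X_1$ for every value of $X_1$. Hence, under all these laws, the observations $W_j=(R_j,\widetilde X_j)$, $j\in\mathcal B$, are independent of one another and of $X_1$. Each is missing with probability $\eps$ and is otherwise uniform on the window.

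\emph{Step 2: membership in $\mathcal P$.}
Assumptions~\ref{as:model} and~\ref{as:sparse} are immediate, and the indicators $R_j$ are independent. Fix $D$. Let $U_j=X_j$ for $j\in\{1\}\cup(\mathcal B\cap D)$ and $U_j=V_j$ otherwise. Given completeness on $D$, the $U_j$ are independent symmetric uniform variables with widths in $[1-\eps,1]$. For unit $v$,
\begin{equation}\label{eq:pert}
|v\T(X-U)|\le a_0+\eps\sqrt k/2\le a_0+\sqrt\eps/2\le1/10 .
\end{equation}
The variable $v\T U$ has standard deviation at least $1/4$ and $L^4$ norm at most $1$. Also $\|\beta^0\|_2\le2$ for large $n$. Assumption~\ref{as:design} follows.

\emph{Step 3: the two-point bound.}
A subject is complete on $\mathcal A$ with probability $\pi=(1-\eps)^{s-k-1}$, and $n\pi\le3N$ because $k\le1/\eps$. Two exponential laws whose log rates differ by $r\in[-1,1]$ have Kullback--Leibler divergence at most $r^2$. Under $P_1$, the second line of \eqref{eq:pred} vanishes for large $n$. The divergence between the observed samples under $P_1$ and $P_0$ is therefore at most $3a^2$. For small $a$, their total variation distance is at most $1/4$.

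\emph{Step 4: the mixture bound.}
Let $P_S'$ be $P_S$ with the second line of \eqref{eq:pred} replaced by zero when $T$ is generated. By Hoeffding's inequality, the divergence between the two $n$-fold products is at most
\[
2n(kb)^2\exp\{-2a_0^2/(skb^2)\}.
\]
Here $skb^2=o(1/\log p)$. Since $n/N\le e^{2\eps s}\le p^{2K}$, the prefactor is at most polynomial in $p$. The divergence thus tends to zero, and we may work with $P'_S$.

Reveal the uncensored $T$, which can only make testing easier. Let $L_S$ be the likelihood ratio of $P_S'$ to $P_0$ for one subject. It equals one if the subject is incomplete on $\mathcal A$. Otherwise $T^*=Te^{\eta_{\mathcal A}}$ is observed, and under $P_0$ it is standard exponential and independent of $(X_1,W)$. In that case
\[
L_S=\E\{f(t,\eta)\mid X_1,W_S\}\big|_{t=T^*},\qquad f(t,\eta)=\exp\{\eta-t(e^\eta-1)\},
\]
where the conditional expectation uses the covariate law of $P_S$.

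Take two sets $S,S'$ and let $J=S\cap S'$. The blocks $W_{S\setminus J}$ and $W_{S'\setminus J}$ are independent. Averaging them out turns both $L_S$ and $L_{S'}$ into the same function $\E\{f(t,\eta)\mid X_1,W_J\}$. Now $W_J$ is a function of $(X_1,V_J)$, and $X_1$ is independent of $V$. By Jensen's inequality,
\[
\E_0(L_SL_{S'}\mid\text{complete on }\mathcal A)
\le\int_0^\infty\Big[\{\E f(t,\eta)\}^2+\Var\E\{f(t,\eta)\mid V_J\}\Big]e^{-t}\,dt .
\]
For $|\eta|\le1/10$, the first two derivatives of $f$ in $\eta$ are bounded by $G(t)=4(1+t)^2e^{t/10}$, and $\int G^2e^{-t}dt<\infty$. Since $\E\eta=0$, we have $|\E f(t,\eta)-1|\le kb^2G(t)$. Also $\int\E f(t,\eta)e^{-t}dt=1$. The Efron--Stein inequality bounds the variance term by $|J|b^2G(t)^2$. Thus, for an absolute constant $K_2$,
\[
\E_0L_SL_{S'}\le1+K_2\pi(k^2b^4+|J|b^2).
\]

Draw $S$ and $S'$ independently and uniformly. Then $|J|$ is hypergeometric, and its moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). So $\E e^{z|J|}\le\exp\{k^2e^z/(p-s)\}$ for $z\ge0$. The chi-squared divergence of the mixture of $(P'_S)^{\otimes n}$ from $P_0^{\otimes n}$ therefore satisfies
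\[
1+\chi^2\le\exp\Big\{\frac{3K_2k^2\log^2p}{N}+\frac{k^2p^{3K_2a^2}}{p-s}\Big\}\longrightarrow1,
\]
provided that $3K_2a^2\le1/6$. Hence the mixture of the observed samples under $P_S$ is within $o(1)$ in total variation of the observed sample under $P_0$.

\emph{Step 5: conclusion.}
The two alternatives move $\beta_1^0$ away from zero by $aN^{-1/2}$ and by $\eps kb\ge a\eps s_*\lambda/2$. One of these is at least $a\Psi_n/2$, and its total variation distance from the null is eventually at most $1/4$. Le Cam's inequality gives the estimation bound with $c_*=a/4$. An interval with the stated coverage contains both parameter values with $P_0$-probability at least $1-2\alpha-1/4-o(1)$, which eventually exceeds $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
For (a), consider any sequence of laws in $\mathcal P^*(c)$. Here $q\to0$ and $N/n\to1$. Assumption~\ref{as:growth} holds for $\mathcal I_1$, because $s\log p/|\mathcal I_1|^{1/2}\le q^{7/8}$. Condition on the first half of $\mathcal I_1$, on the event of Theorem~\ref{thm:sweep}. With $h=\beta^0-\widehat\beta$,
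\begin{equation}\label{eq:rates}
\|h\|_1\lesssim q^{7/8},\qquad \|h\|_2^2+(\eps+\lambda)\|h\|_1=o(n^{-1/2}).
\end{equation}
Write $u=\Theta c$ and $\mu=\E X$. Let $G$ indicate completeness on $\widehat D$, so that $P(G=0)\le\eps s$.

\emph{Step 1: population information.}
Let $f_t$ and $\bar f_t$ be the probability densities relative to $P$ that are proportional to $\one\{Y\ge t\}e^{X\T\beta^0}$ and $G\one\{Y\ge t\}e^{X\T\widehat\beta}$, respectively. For $t\le\tau$, their normalizing constants are bounded below. Hence both densities are bounded, $\E(f_t\mid X)\gtrsim1$, and
\[
\|f_t-\bar f_t\|_{L^2}\lesssim\sqrt{\eps s}+\|h\|_1\lesssim q^{1/2}.
\]
Let $\Gamma(t)$ and $\bar\Gamma(t)$ be the covariance matrices of $X$ under these densities. Then $\Sigma=\E[\Delta\Gamma(Y)]$, and its eigenvalues are bounded above and away from zero. Put $\bar\Sigma=\E[G\Delta\bar\Gamma(Y)]$.

For a unit vector $w$ and any $v$, we have $\|w\T(X-\mu)\|_{L^2}\le K$ and $|v\T X|\le\|v\|_1$. The Cauchy--Schwarz inequality gives $|w\T\Gamma(t)v|\lesssim\|v\|_1$ and $|w\T\{\bar\Gamma(t)-\Gamma(t)\}v|\lesssim q^{1/2}\|v\|_1$. Therefore
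\begin{equation}\label{eq:sig}
\|(\bar\Sigma-\Sigma)v\|_2\lesssim q^{1/2}\|v\|_1 .
\end{equation}

\emph{Step 2: empirical information.}
For $g=2,3$, consider the averages over $\mathcal I_g$ of $G_i\one\{Y_i\ge t\}e^{X_i\T\widehat\beta}$ multiplied by $1$, $X_{ij}$ or $X_{ij}X_{ij'}$. The largest deviation over $t$ of each average has expectation $\lesssim|\mathcal I_g|^{-1/2}$. This follows from symmetrization and Doob's inequality after sorting by $Y_i$. The bounded-differences inequality and a union bound make all these deviations $\lesssim\sqrt{\log p/|\mathcal I_g|}$ with probability tending to one.

Hoeffding's inequality gives the same bound for the entries of the average of $G_i\Delta_i\bar\Gamma(Y_i)$, and for the empirical missing rates. Replacing a factor $X_{ij}$ by $\widetilde X_{ij}$ changes a risk-set average by at most a constant times the missing rate of column $j$. The exponential weights are unaffected, because $\widetilde X_i\T\widehat\beta=X_i\T\widehat\beta$ when $G_i=1$. So, in the entrywise maximum norm,
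\begin{equation}\label{eq:hess}
\|\ddot{\mathcal L}_g(\widehat\beta)-\bar\Sigma\|_{\max}\lesssim\eps+\sqrt{\log p/|\mathcal I_g|}
\end{equation}
with probability tending to one. The same holds if only one of the two factors in each risk-set covariance is zero-filled.

Since $u$ is feasible in the definition of $\widehat u$, the bounds \eqref{eq:sig} and \eqref{eq:hess} give $\|\widehat u-u\|_2^2\lesssim\|\ddot{\mathcal L}_2(\widehat\beta)-\Sigma\|_{\max}\lesssim q^{1/2}$. For large $A''$, the threshold defining $d$ exceeds $\|\{\ddot{\mathcal L}_3(\widehat\beta)-\bar\Sigma\}\widehat u\|_\infty$. Hence $|d_j|\le|(c-\bar\Sigma\widehat u)_j|$ for all $j$, and
\[
\|d\|_2\le\|\Sigma(u-\widehat u)\|_2+\|(\Sigma-\bar\Sigma)\widehat u\|_2\lesssim q^{1/4}.
\]
The vector $d$ does not use the second half of $\mathcal I_1$. Theorem~\ref{thm:ci}(a) therefore gives
\begin{equation}\label{eq:corr}
\widehat\theta(d)-d\T\beta^0=O_p(q^{1/4}|\mathcal I_1|^{-1/2})=o_p(n^{-1/2}).
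\end{equation}

\emph{Step 3: expansion.}
Let $n_3=|\mathcal I_3|$ and $\gamma_i=\widehat u\T\widetilde X_i$. Let $\bar\gamma(t;\beta)$ be the mean of the $\gamma_i$ over $\mathcal I_3$ with weights $G_i\one\{Y_i\ge t\}e^{X_i\T\beta}$. Put
\[
U(\beta)=\frac1{n_3}\sum_{i\in\mathcal I_3}G_i\Delta_i\{\gamma_i-\bar\gamma(Y_i;\beta)\},\qquad H=-\nabla U(\widehat\beta).
\]
Then $U(\widehat\beta)=-\widehat u\T\dot{\mathcal L}_3(\widehat\beta)$. By Step 2 and the definition of $d$, $\|H-c+d\|_\infty\lesssim\eps+\lambda$.

Along the segment from $\widehat\beta$ to $\beta^0$, the normalized weights are $\lesssim1/n_3$. The second derivative of $\bar\gamma$ in direction $h$ is at most $2a_*$ times the weighted variance of $X_i\T h$ in absolute value. It is thus $\lesssim n_3^{-1}\sum_i\{(X_i-\mu)\T h\}^2=O_p(\|h\|_2^2)$. Taylor's theorem, \eqref{eq:rates} and \eqref{eq:corr} give
\begin{align*}
\widetilde\theta-c\T\beta^0
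&=U(\beta^0)+(H-c+d)\T h+\{\widehat\theta(d)-d\T\beta^0\}+O_p(\|h\|_2^2)\\
&=U(\beta^0)+o_p(n^{-1/2}).
\end{align*}

\emph{Step 4: the influence function.}
Include the data of $\mathcal I_1\cup\mathcal I_2$ and all $(X_i,R_i,C_i)$ in the initial sigma-field. By \eqref{eq:model}, the $M_i$ with $i\in\mathcal I_3$ are orthogonal martingales. Their compensators cancel in $U(\beta^0)$, so
\[
U(\beta^0)=\frac1{n_3}\sum_{i\in\mathcal I_3}\int_0^\tau G_i\{\gamma_i-\bar\gamma(t;\beta^0)\}\,dM_i(t).
\]
Put $\nu=(\widehat u-u)\T\mu$. Given $\widehat u$, we have $\E|\gamma_i-u\T X_i-\nu|\le a_*\eps+K\|\widehat u-u\|_2$. All these variables are bounded, and $P(G=0)\to0$. It follows that
\[
\frac1{n_3}\sum_{i\in\mathcal I_3}\big(|\gamma_i-u\T X_i-\nu|+1-G_i\big)=o_p(1),\qquad
\sup_{t\le\tau}|\bar\gamma(t;\beta^0)-u\T\eta_0(t)-\nu|=o_p(1).
\]
The second statement uses the first and the uniform convergence argument of Step 2, applied at $\beta^0$. Consequently the martingale with terminal value $\sqrt{n_3}\{U(\beta^0)-n_3^{-1}\sum_{\mathcal I_3}\phi_i\}$ has predictable variation $o_p(1)$. By Lenglart's inequality, that value is $o_p(1)$.

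Since $n_3/n\to1$ and the $\phi_i$ are independent, centred and bounded, the sum may be extended to all $n$ subjects. Lindeberg's theorem and $c\T\widehat u-c\T\Theta c=o_p(1)$ complete the proof of (a).

\emph{Step 5: necessity.}
Use $P_0$ and $P_S$ from the proof of Theorem~\ref{thm:lower} with the same $k$, but with $\mathcal A=\emptyset$, $\mathcal B=\{2,\ldots,p\}$ and $b=a\sqrt{\log p/n}$. The linear predictors tend to zero uniformly. Step 4 of that proof, with $n$ in place of $N$, shows that the mixture is within $o(1)$ of the null in total variation.

Under $P_S$, we have $X=\Omega(X_1,V_2,\ldots,V_p)\T$ with $\Omega=\mathrm{Id}+\eps\one_Se_1\T$. The information matrix $\Sigma_V$ in the coordinates $(X_1,V)$ is block diagonal over $\{1\}$, $S$ and the rest. Its eigenvalues lie between positive absolute constants. Hence
\[
\Theta e_1=(\mathrm{Id}-\eps e_1\one_S\T)\,\Sigma_V^{-1}(e_1-\eps\one_S)
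\]
has $\ell_1$ norm $O(1+\eps k)=O(1)$. All these laws therefore lie in $\mathcal P^*(e_1)$, and $\Theta_{11}=O(1)$.

Along a subsequence, $\sqrt n\,\eps kb$ is bounded away from zero. Uniform asymptotic normality would give $P_0(\check\theta\le0)\to1/2$, while $\inf_SP_S(\check\theta\le0)$ would stay above $1/2$ by a fixed amount. This contradicts the total variation bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $P\in\mathcal Q$ and $|D|\le s$. A subject is complete on $D$ with probability at least $1-\eps s\ge\omega+\delta$. Thus $P_D(R_j=0)\le\eps/\delta$ and $\E_D(X\T\beta^0)^2\le K^2/\delta$. The fourth central moments under $P_D$ are at most $16K^4/\delta$.

For every unit $v$ and real $a$, a subject is complete on $D$ and has $|v\T X-a|>\kappa$ with probability at least $\delta$. So $\Var_D(v\T X)\ge\kappa^2\delta$. Hence $\mathcal Q$ lies in the class $\mathcal P$ defined with $\eps/\delta$ and a larger $K$. For small $\eps_0$, that class has $N\ge ne^{-2/\delta}$ and satisfies Assumption~\ref{as:growth}. This gives the upper bounds.

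For the lower bound, take $a_0\le\min(1/20,\delta/8)$ and $\sqrt{\eps_0}\le\delta/8$ in the proof of Theorem~\ref{thm:lower}. By \eqref{eq:pert} with $D=\emptyset$ and Ball's theorem, each law there satisfies
\[
P(|v\T X-a|\le\kappa)\le2\sqrt2\,(\kappa+a_0+\sqrt\eps/2)\le\delta<\omega .
\]
So those laws belong to $\mathcal Q$.

(b) Let $k=\lceil(1-\omega+\delta)/\eps\rceil$, so that $k\le\min(s-1,2/\eps)$. Let $X_1$ be zero with probability $\omega-\delta$ and uniform on $[-1/2,1/2]$ otherwise. Let $V_2,\ldots,V_p$ be uniform on $[-1/2,1/2]$ and let $J$ be uniform on $\{2,\ldots,k+1\}$, all independent. Erase coordinate $J$ when $X_1\ne0$, and erase nothing else. Every missing rate is at most $\eps$.

Give coordinates $2,\ldots,k+1$ the coefficient $k^{-1/2}$ and all later coordinates the coefficient zero. Take $C=\tau$ and $\Lambda_0(t)=t/\tau$. In the first law, $\beta_1^0=0$ and $X_j=V_j$ for $j\ge2$. In the second, $\beta_1^0=\kappa k^{-1/2}$ and $X_J$ is changed to $V_J-\kappa X_1$. The linear predictor, the pattern and the observed covariates coincide, so the observed-data laws are equal. The two values of $\beta_1^0$ differ by at least $\kappa\sqrt{\eps/2}$.

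The moment conditions are immediate. For the slab condition, put $U=(X_1,V_2,\ldots,V_p)$ and note that $|v\T(X-U)|\le\kappa$ under both laws. If $|v_1|\le1/\sqrt2$, conditioning on $X_1$ and applying Ball's theorem gives $P(|v\T U-a|\le2\kappa)\le8\kappa\le\omega$. Otherwise, conditioning on $V$ bounds this probability by $\omega-\delta+4\sqrt2\kappa\le\omega$. Both laws therefore belong to $\mathcal Q$.
\end{proof}

\end{document}
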